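# Limit Laws for the Stable Models of Sparse Random Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Loyer and Straccia showed that the Kripke-Kleene, well-founded and stable model semantics differ only in how much falsehood they draw from the closed world assumption. We determine the effect of this difference on sparse random normal programs. In these programs each atom heads a Poisson number of rules of bounded length, body atoms are independent and uniform, and positive recursion is allowed.

Such a program is governed by a *mean program*, which has a single atom and is interpreted over the bilattice of intervals. Under an explicit non-tangency condition on the mean program, we prove that the number of total stable models converges in distribution, and we identify the limit. It is zero if the mean program has no exact stable model. Otherwise the outcome depends on a slope $\rho$. For $\rho\le1$, the probability that a total stable model exists tends to $\sqrt{(1-\rho)/(1+\rho)}$. For $\rho>1$ its limit is positive again, and the models form a mixed Poisson number of mutually distant clusters. Under similar non-degeneracy conditions we also find the limiting densities of the Kripke-Kleene and well-founded models.

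## 1 Introduction

The *Kripke-Kleene* [6], *well-founded* [20] and *stable model* [8] semantics are the standard interpretations of negation in logic programs. Fitting [7] extended them to bilattices, and Denecker, Marek and Truszczyński [3] to operators on bilattices of intervals. Loyer and Straccia [11] isolated what separates them. It is the *support*, that is, the falsehood which the closed world assumption (CWA) may safely add to an interpretation. Their analysis leaves a quantitative question open. On a typical program, how much does the support add, and how many stable models remain once it is taken into account?

Zhao and Lin [22] studied random programs experimentally, looking for a counterpart of the satisfiability threshold. Namasivayam and Truszczyński [14] considered programs with two-literal rules. For sparse programs with rules of the form $v\leftarrow\neg u$, Wang, Wen and Mu [21] proved that the expected number of stable models converges. To our knowledge, the limiting probability of having a stable model has not been determined at all densities even for these programs, which have no positive recursion.

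Some neighbouring questions are better understood. Least models of random positive programs can jump discontinuously [2, 13]. The positions left undecided in a game on a random tree are analysed in [9]. Total models of the Clark completion are the fixed-points of a Boolean network. Random networks have a frozen and a chaotic phase [4], and in the frozen phase their fixed-points are controlled by a few cycles [16]. The closest work we know is by Marcus, Turner, Bunin and Derrida [12]. Using methods of statistical physics, they compute two moments of the number of fixed-points, describe the clusters these form, and find the full distribution in the frozen phase. CWA has no role in that setting, and we know of no determination of the distribution in the chaotic phase.

Our main goal is the limit law of the number of total stable models. We treat Poisson random programs with any finite mixture of rule shapes, excluding only parameters at which a certain tangency occurs. The bilattice of intervals, which in [11] represents uncertainty, appears here for another reason: the proportions of true and of non-false atoms form an interval. We show that, for the Kripke-Kleene and well-founded models, this interval is distributed *exactly* like the corresponding model of a program with one atom. As the number of atoms grows, that program approaches a deterministic *mean program*.

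The mean program then yields three phases. In the first there is at most one cluster of total stable models. In the second there is a mixed Poisson number of distant clusters. At the boundary between these two, the probability that a total stable model exists tends to zero. In the third phase the support rules out every total model of the completion.

Several of our tools have known origins. The reduction to one atom extends, to alternating fixed-points, a device used for monotone epidemic processes [17]. The biases of Definition 3.6 come from the study of endogeny in tree recursions [1]. The final step of the proof adapts small subgraph conditioning [10, 15].

Section 2 fixes the definitions. Section 3 presents the results, and Section 4 concludes. The main theorem is proved in the appendix.

## 2 Preliminaries

### 2.1 Bilattices

Let $\mathcal L$ be a complete lattice with bottom $0$ and top $1$. Its *bilattice of intervals* consists of all pairs $\langle x,y\rangle\in\mathcal L\times\mathcal L$. The *knowledge order* is given by
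$$\langle x,y\rangle\preceq_k\langle x',y'\rangle\quad\text{iff}\quad x\le x'\text{ and }y'\le y .$$
A pair is *exact* if $x=y$. By the Knaster-Tarski theorem [18], a monotone operator $f$ on a complete lattice has a least fixed-point, which lies below every $z$ with $f(z)\preceq z$.

### 2.2 Semantics of logic programs

A *rule operator* is a map $\Psi\colon\mathcal L\times\mathcal L\to\mathcal L$ that is monotone in its first argument and antitone in its second.

**Definition 2.1 (semantics [3, 7, 19]).** Let $\Phi\langle x,y\rangle=\langle\Psi(x,y),\Psi(y,x)\rangle$, and let $G(y)$ be the least fixed-point of $\Psi(\cdot,y)$.

1. The *cl-models* are the fixed-points of $\Phi$. The $\preceq_k$-least one is the *Kripke-Kleene model* $KK(\Psi)$.
2. The *stable models* are the fixed-points of $\langle x,y\rangle\mapsto\langle G(y),G(x)\rangle$. The $\preceq_k$-least one is the *well-founded model* $WF(\Psi)$.

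The map $G$ is antitone. In this notation the support [11] of a cl-model $\langle x,y\rangle$ is $\langle0,G(x)\rangle$. An exact cl-model is therefore stable precisely when it contains its own support.

Consider a normal program $\mathcal P$ with atoms $[n]=\{1,\dots,n\}$. Let $\Psi(X,Y)$ be the set of heads of those rules whose positive body atoms all lie in $X$ and whose negated body atoms all lie outside $Y$. This is a rule operator on the subsets of $[n]$, and Definition 2.1 gives the usual semantics over $\mathcal{FOUR}$. The *density* of $\langle X,Y\rangle$ is $\langle|X|/n,|Y|/n\rangle$. A *total stable model* is a set $I$ with $G(I)=I$, that is, a stable model in the sense of [8].

A rule operator on a chain can be read as a program with one many-valued atom.

### 2.3 Random programs

A rule has *shape* $(a,b)$ if its body has $a$ positive and $b$ negative literals. Fix *rates* $c_{ab}\ge0$, only finitely many of which are non-zero.

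**Definition 2.2 (random program).** In $\mathcal P_n$, each atom of $[n]$ heads a Poisson number, with mean $c_{ab}$, of rules of shape $(a,b)$. Each body atom is uniform in $[n]$. All these choices are independent. We write $Z_n$ for the number of total stable models of $\mathcal P_n$.

We always assume that some shape with $a=0$, and some shape with $b\ge1$, has positive rate. Otherwise $Z_n=1$ trivially. An event holds *w.h.p.* if its probability tends to $1$ as $n\to\infty$.

**Definition 2.3 (mean program).** Put $R(x,x')=\sum c_{ab}\,x^a x'^b$. The *mean program* is the rule operator
$$\psi(x,y)=1-e^{-R(x,1-y)}$$
on $[0,1]$. Let $g(y)$ be the least fixed-point of $\psi(\cdot,y)$. A point $y\in(0,1)$ is *tangent* if $\partial_1\psi(g(y),y)=1$. The rates are *regular* if no solution of $\psi(y,y)=y$ is tangent.

For fixed sets $X,Y$, the atoms belong to $\Psi(X,Y)$ independently, each with probability $\psi(|X|/n,|Y|/n)$. We have $\psi<1$, and $\psi(0,y)>0$ for $y<1$. Hence the cl-models of $\psi$ lie in $(0,1)^2$. Moreover, $\partial_1\psi(g(y),y)<1$ whenever $y\in(0,1)$ is not tangent.

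Regularity is a mild requirement.

**Lemma 2.4.**

1. If every shape of positive rate has $a\le1$, then no point is tangent.
2. When the other rates are fixed, all but countably many values of $c_{00}$ give regular rates.

**Proof.** In Point 1, $\psi(\cdot,y)$ is concave and positive at $0$, so its slope at a fixed-point is less than $1$.

For Point 2, let $y=\psi(y,y)$ be tangent and put $x=g(y)$. Then
$$(1-x)\,\partial_1R(x,1-y)=1,\qquad \log\frac{1-y}{1-x}=R(x,1-y)-R(y,1-y).$$
Neither equation involves $c_{00}$, and $y$ determines $c_{00}$. Apart from finitely many $y$, the first equation defines finitely many analytic algebraic branches $x(y)$. If there were uncountably many exceptions, the second equation would hold identically on one branch. The logarithm of an algebraic function is algebraic only if it is constant, so $1-x(y)$ would be a constant multiple of $1-y$. The first equation would then be a polynomial identity in $y$ that fails at $y=1$. ∎

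## 3 The three semantics in the limit

We proceed in three steps.

(i) We replace $\mathcal P_n$ by a random program with one atom. This step is exact for every $n$.

(ii) We pass to the mean program and obtain the limits of the Kripke-Kleene and well-founded models. Their difference measures the contribution of the support.

(iii) We determine the limit law of $Z_n$.

**Example 3.1 (running example).** Let each atom head $c$ rules on average. Each rule has two body literals, and each literal is negated with probability $1/2$. This is a Poisson version of a fixed body length model of [22]. Its mean program is
$$\psi(x,y)=1-\exp\!\big(-\tfrac c4(1+x-y)^2\big).$$
Since $\psi(y,y)$ is constant, the expected number of total cl-models is exactly $1$, for all $c$ and $n$. We shall see that the total stable models behave quite differently.

### 3.1 Reduction to one atom

The *sorted program* is the rule operator
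$$\hat\Psi(i,j)=|\Psi([i],[j])|$$
on the chain $\{0,\dots,n\}$, where $[0]=\emptyset$. Let $\hat G(j)$ be the least fixed-point of $\hat\Psi(\cdot,j)$.

**Theorem 3.2.** The following hold for all rates and every $n$.

1. If $KK(\mathcal P_n)=\langle X,Y\rangle$, then $\langle|X|,|Y|\rangle$ has the same distribution as $KK(\hat\Psi)$. The same is true with $WF$ in place of $KK$.
2. The expected number of total stable models of size $j$ is $\Pr(\hat G(j)=j)$. In particular, $\mathbb EZ_n\le1$.

**Proof.** A *trace* is a finite sequence of triples $(x_r,y_r,z_r)$ of lattice elements such that:

- any two entries are comparable;
- the $x_r$ do not decrease and the $y_r$ do not increase;
- every $x_r$ and $y_r$ is the bottom, the top, or one of the third entries.

A trace is *valid* for an operator that maps each $(x_r,y_r)$ to $z_r$.

Fix a trace $T=(i_r,j_r,m_r)_r$ of integers. Let $N$ be the number of chains of subsets of $[n]$ whose set of cardinalities is $\{m_r\}_r$. Let $\theta$ be the probability that $\Psi([i_r],[j_r])=[m_r]$ for all $r$.

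There are $N$ traces of sets with cardinalities $T$. Renaming the atoms preserves the law of $\mathcal P_n$, so each of them is valid with probability $\theta$.

On the other hand, the sets $\Psi([i_r],[j_r])$ are nested. Thus $T$ is valid for $\hat\Psi$ iff they have the prescribed sizes, in which case they form one of the $N$ chains. Permuting only the heads of the rules also preserves the law of $\mathcal P_n$, so each chain arises in this way with probability $\theta$. Hence
$$\mathbb E\,\#\{\text{valid traces of sets with cardinalities }T\}=N\theta=\Pr(T\text{ is valid for }\hat\Psi).\tag{1}$$

We now record each semantics as a trace. Iterate either operator of Definition 2.1 from $\langle x_0,y_0\rangle=\langle0,1\rangle$, up to the first $h$ with $\langle x_{h+1},y_{h+1}\rangle=\langle x_h,y_h\rangle$. By induction,
$$x_0\le\dots\le x_h\le y_h\le\dots\le y_0 .$$

For $KK$, record $(x_r,y_r,x_{r+1})$ for $r=0,\dots,h$, and then $(y_r,x_r,y_{r+1})$ for $r=h,\dots,0$.

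For $WF$, let $w$ run through $y_0,\dots,y_h,x_h,\dots,x_0$. For each $w$, iterate $\Psi(\cdot,w)$ until it repeats, and record every application. Start from the previous limit, or from $0$ the first time. Since $w$ does not increase, each iteration ascends to $G(w)$. The record is therefore a trace.

For an exact stable model $\langle w,w\rangle$, record the iteration of $\Psi(\cdot,w)$ from $0$ until it repeats at $w$.

In each case, whether a valid trace is such a record depends only on which entries equal each other, the bottom or the top. On a chain of sets this is determined by the cardinalities. Each model has exactly one record, so summing (1) over the records with a given outcome proves both identities. Finally, an antitone map on a chain has at most one fixed-point, whence $\mathbb EZ_n\le1$. ∎

Call $\mathcal P_n$ *typical* if $|\hat\Psi(i,j)/n-\psi(i/n,j/n)|\le n^{-1/3}$ for all $i,j$. By Hoeffding's inequality and a union bound, $\mathcal P_n$ is typical w.h.p.

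**Lemma 3.3.** If $y\in(0,1)$ is not tangent and $j_n/n\to y$, then $\hat G(j_n)/n\to g(y)$ along every sequence of typical programs.

**Proof.** For small $\eta>0$ we have $\psi(x,y)>x$ on $[0,g(y)-\eta]$, and $\psi(x,y)<x$ at $x=g(y)+\eta$. These strict inequalities persist under small uniform perturbations. ∎

### 3.2 Kripke-Kleene and well-founded semantics

A cl-model of $\psi$ is *attracting* if the Jacobian of $(x,y)\mapsto(\psi(x,y),\psi(y,x))$ has spectral radius less than $1$ there.

**Theorem 3.4.**

1. If $KK(\psi)$ is attracting, the density of $KK(\mathcal P_n)$ converges to it in probability.
2. If $WF(\psi)$ is attracting and no coordinate of a cl-model of $\psi$ is tangent, the density of $WF(\mathcal P_n)$ converges to $WF(\psi)$ in probability.

**Proof.** By Theorem 3.2, it suffices to consider $KK(\hat\Psi)/n$ or $WF(\hat\Psi)/n$ along typical programs. Let $\langle x^*,y^*\rangle$ be the claimed limit. Every limit point is a cl-model of $\psi$. In Point 2 it is also stable, by Lemma 3.3. Hence every limit point is $\succeq_k\langle x^*,y^*\rangle$.

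For the converse, observe that in the coordinates $(x,-y)$ the Jacobian $M$ is non-negative. The vector $v=(\mathrm{Id}-M)^{-1}(1,1)$ is positive and satisfies $Mv<v$. For small $\eta>0$, the numbers $x=x^*+\eta v_1$ and $y=y^*-\eta v_2$ therefore satisfy
$$\psi(x,y)<x,\qquad\psi(y,x)>y .$$
Put $i=\lfloor xn\rfloor$ and $j=\lfloor yn\rfloor$. For large $n$ we get $\hat\Psi(i,j)\le i$ and $\hat\Psi(j,i)\ge j$, so $KK(\hat\Psi)\preceq_k\langle i,j\rangle$.

In Point 2 we have $y^*=g(x^*)$, and $x^*$ is not tangent. For small $\eta$, the function $z\mapsto\psi(z,x)-z$ is thus decreasing on a fixed neighbourhood of $y^*$ and positive to the left of it. It is positive at $y$, hence on all of $[0,y]$. It follows that $\hat G(i)\ge j$. Also $\hat G(j)\le i$, so $WF(\hat\Psi)\preceq_k\langle i,j\rangle$.

Letting $\eta\to0$ completes both cases. ∎

**Example 3.5.** Take $c_{20}=4$, $c_{01}=0.05$, and all other rates zero. Then $g\le0.065$, no point is tangent, and both models are attracting. Numerically,
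$$KK(\psi)\approx\langle0.001,\,0.980\rangle,\qquad WF(\psi)\approx\langle0.059,\,0.059\rangle,$$
and $WF(\psi)$ is exact because $g$ is a contraction. The Kripke-Kleene semantics leaves about 98% of the atoms unknown. With the support, this proportion tends to zero.

### 3.3 Stable models

Since $g$ is antitone, the mean program has at most one exact stable model $\langle\alpha,\alpha\rangle$. When it exists and the rates are regular, put
$$A=\partial_1\psi(\alpha,\alpha)<1,\qquad B=-\partial_2\psi(\alpha,\alpha)>0,\qquad\rho=\frac B{1-A}=-g'(\alpha).$$
Note that $\rho-1$ has the same sign as $A+B-1$.

For $\rho\le1$ the limit law depends on $\rho$ alone. For $\rho>1$ it involves the surroundings of the short cycles of the program, which we now describe.

Erase the body atoms from the rules of one atom, and merge repeated facts. What remains is a *skeleton* $f$. Its empty places are its *slots*, and each slot has the sign of its literal. We regard $f$ as a Boolean function of the values placed in the slots. A slot is *pivotal* if changing its value alone changes the value of $f$. The mean number of slots is $d=\sum(a+b)c_{ab}$.

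**Definition 3.6 (environment).**

1. A *random tree* has a random skeleton at its root, and an independent random tree in each slot. Give the nodes at depth $D$ independent bits of mean $\alpha$. Let $p_D$ be the probability, given the tree, that the root then evaluates to $1$. Since $\psi(\alpha,\alpha)=\alpha$, the $p_D$ form a bounded martingale. Their limit $p$ is the *bias* of the tree.
2. A *link* is a skeleton $f$ with a distinguished slot $s$, drawn with probability $\Pr(f)/d$, and with an independent random tree in every other slot. Its *sign* is that of $s$. Its *weight* is the probability that $s$ is pivotal when the other slots receive independent bits with the biases of their trees.
3. For each $l\ge1$, the *environment* contains a Poisson number, with mean $d^l/l$, of *cycles* of length $l$. A cycle consists of $l$ links, each pointing to the next through its distinguished slot. Every link is in turn pointed to by a Poisson number, with mean $d$, of further *outer links*, and so on recursively. All choices are independent.

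For a cycle $C$, let $\varepsilon_C$ and $w_C$ be the products of the signs and of the weights of its $l$ links. Call $C$ *positive* if all these signs are $+1$, and *mixed* otherwise. Open each outer link independently, with probability equal to its weight. Let $q_C$ be the probability, given $C$, that only finitely many open links reach the cycle through open links. Define
$$\Lambda=\frac1{1-A+B}\;\lim_{\ell\to\infty}\ \exp\Big(-\sum_{l\le\ell}\frac{(A-B)^l}l\Big)\prod_{\substack{C\text{ mixed}\\|C|\le\ell}}(1+\varepsilon_Cw_C).$$
Given the environment, let $\chi$ be a sum of independent bits, one of mean $2w_Cq_C/(1+w_C)$ for each mixed cycle with $\varepsilon_C=1$. Put
$$\Lambda_j=2^{-j}\,\Lambda\,\Pr(\chi=j\mid\text{environment}),\qquad j\ge0 .$$
For $\rho>1$, the appendix shows that the limit defining $\Lambda$ exists almost surely.

Finally, join two total stable models of $\mathcal P_n$ if they differ on at most $\log n$ atoms. The connected components are called *clusters*.

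**Theorem 3.7 (limit law of stable models).** Let the rates be regular. If the mean program has no exact stable model, then $\mathbb EZ_n\to0$. Otherwise $\mathbb EZ_n\to1/(1+\rho)$, and the following hold.

1. If $\rho<1$, then w.h.p. there is at most one cluster, and $Z_n$ converges in distribution to $\xi\,2^N$. Here $\xi\in\{0,1\}$ and $N$ are independent,
$$\Pr(\xi=1)=\sqrt{\frac{1-\rho}{1+\rho}},$$
and $N$ is Poisson with mean $-\frac12\log(1-\rho^2)$.

2. If $\rho=1$, then w.h.p. $Z_n=0$.

3. If $\rho>1$, the numbers of clusters of sizes $2^j$, $j\ge0$, converge jointly in distribution to variables $N_j$. Given the environment, these are independent and Poisson with means $\Lambda_j$. Moreover, $Z_n$ converges in distribution to $\sum_j2^jN_j$, and
$$\Pr(Z_n>0)\to1-\mathbb E\exp\Big(-\sum_j\Lambda_j\Big)>0 .$$
W.h.p., any two models in different clusters differ on $(2\alpha-2\beta+o(1))n$ atoms, where $\beta=\mathbb Ep^2<\alpha$.

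When the well-founded model of the mean program is exact and $\rho<1$, the support decides almost everything.

**Corollary 3.8.** Suppose that no coordinate of a cl-model of $\psi$ is tangent, that $WF(\psi)$ is exact, and that $\rho<1$. Then the number of atoms unknown in $WF(\mathcal P_n)$ is bounded in probability, and $WF(\mathcal P_n)$ is total with probability tending to $1-\rho$. W.h.p., all total stable models can be listed in polynomial time.

Both proofs are in the appendix.

**Example 3.9 (running example cont.).** The only solution of $\psi(y,y)=y$ is $1-e^{-c/4}$, and at that point $A=B=\frac c2e^{-c/4}$. Numerical evaluation gives two thresholds. We have $\rho=1$ at $c_1\approx1.430$. At $c_2\approx8.004$ the solution is tangent, and beyond $c_2$ it is no longer stable. Table 1 shows the resulting phases. The last one is caused by the support alone, since the expected number of total cl-models is still $1$.

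*Table 1. Phases of the running example.*

| rate | $\lim\mathbb EZ_n$ | $\lim\Pr(Z_n>0)$ |
|---|---|---|
| $c<c_1$ | $1-\frac c2e^{-c/4}$ | $\sqrt{1-ce^{-c/4}}$ |
| $c=c_1$ | $1/2$ | $0$ |
| $c_1<c<c_2$ | $1-\frac c2e^{-c/4}$ | positive |
| $c>c_2$ | $0$ | $0$ |

**Example 3.10.** Let $c_{01}=c$ be the only positive rate. The rates are regular by Lemma 2.4, and $\rho$ is the solution of $\rho e^\rho=c$. The limit of $\mathbb EZ_n$ in this case is due to [21]. The total stable models are the complements of the kernels of a random digraph (cf. [5]) in which each arc, loops included, has probability $1-e^{-c/n}$. So a kernel exists with limiting probability $\sqrt{(1-\rho)/(1+\rho)}$ for $c\le e$. This limit vanishes at $c=e$, and the limit is positive again for every $c>e$.

## 4 Conclusions

A sparse Poisson random program is governed by a program with one atom over the bilattice of intervals. In particular,

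1. for the Kripke-Kleene and well-founded semantics, the reduction to one atom is exact in distribution. Under the hypotheses of Theorem 3.4, the contribution of CWA is the difference between $KK(\psi)$ and $WF(\psi)$;
2. for stable model semantics and regular rates, the limit law is known in every phase (Table 2).

*Table 2. Total stable models for regular rates.*

| mean program | $\lim\Pr(Z_n>0)$ | limiting number of clusters |
|---|---|---|
| no exact stable model | $0$ | zero |
| $\rho<1$ | $\sqrt{(1-\rho)/(1+\rho)}$ | zero or one |
| $\rho=1$ | $0$ | zero |
| $\rho>1$ | $1-\mathbb Ee^{-\sum_j\Lambda_j}$ | mixed Poisson |

We have not treated rates that fail to be regular, such as $c_2$ in the running example. Whether finding a stable model is hard on average for $\rho>1$ also remains open.

## Appendix A. Proof of Theorem 3.7

Assume that the rates are regular. Suppose that $\hat G(j_n)=j_n$ along typical programs, and that $j_n/n\to y$. Then $\psi(y,y)=y$, so $y$ is not tangent, and Lemma 3.3 gives $g(y)=y$. The events $\hat G(j)=j$ are disjoint. By Theorem 3.2 we conclude:

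> (∗) For every open set $O$ containing the fixed-points of $g$, the expected number of total stable models $I$ with $|I|/n\notin O$ tends to $0$.

This proves the first assertion of the theorem. From now on we assume that $\alpha$ exists.

### A.1 Counting labellings

A *local rule* over a finite alphabet $\Sigma$ specifies, for each skeleton, an output label as a function of the labels in its slots. A labelling $[n]\to\Sigma$ is *consistent* if every atom carries the output computed from its body atoms. Its *type* is the empirical distribution of its labels.

Let $F(\pi)$ be the law of the output of a random skeleton whose slots receive independent labels with law $\pi$. The map $F$ is smooth, because the number of slots has all exponential moments. Different atoms have independent rules, so the expected number of consistent labellings of type $\pi$ is
$$\Pr\big(\mathrm{Multinomial}(n,F(\pi))=n\pi\big).\tag{2}$$
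A fixed-point $\pi^*$ of $F$ is *simple* if it has full support and $\mathrm{Id}-F'(\pi^*)$ is invertible on the tangent space of the simplex.

**Lemma A.1.** Let $K$ be a compact set of distributions, and consider the consistent labellings with type in $K$.

1. If $K$ contains no fixed-point of $F$, their expected number is exponentially small in $n$.
2. If $K$ is a neighbourhood of a simple fixed-point $\pi^*$ and contains no other fixed-point, their expected number tends to $|\det(\mathrm{Id}-F'(\pi^*))|^{-1}$.
3. Let $\Sigma=\Sigma_0\sqcup\Sigma_1$, and suppose that the rule restricts to $\Sigma_0$. Suppose that the only fixed-point in $K$ is a simple fixed-point $\pi^*$ of the restricted rule. Suppose also that, for some $\theta\ne1$,
$$F(\pi)(\Sigma_1)=(\theta+o(1))\,\pi(\Sigma_1)\quad\text{as }\pi\to\pi^* .$$
Then the expected number with at least $L$ labels in $\Sigma_1$ is $O(e^{-\kappa L})$ for some $\kappa>0$, uniformly in $n$ and $L\ge0$.

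**Proof.** Expression (2) equals
$$\Pr(\mathrm{Multinomial}(n,\pi)=n\pi)\;e^{-n\,\mathrm{KL}(\pi\|F(\pi))}.$$
By Pinsker's inequality, the relative entropy $\mathrm{KL}(\pi\|F(\pi))$ is at least $\frac12\|\pi-F(\pi)\|_1^2$. There are polynomially many types, so Point 1 follows. In the other two points we may therefore replace $K$ by a small convex neighbourhood of $\pi^*$.

For Point 2, write $\pi=\pi^*+z/\sqrt n$. By Stirling's formula the first factor is asymptotic to $n^{-(|\Sigma|-1)/2}$ times a constant that depends only on $\pi^*$. The exponent tends to
$$-\tfrac12\sum_{\sigma\in\Sigma}\big((\mathrm{Id}-F'(\pi^*))z\big)_\sigma^2\big/\pi^*(\sigma).$$
Pinsker's inequality supplies a Gaussian majorant, so the sum over types converges to a Gaussian integral. For the constant map $F\equiv\pi^*$ its value is $1$. A linear change of variables gives the claim.

For Point 3, fix the number of occurrences of each label of $\Sigma_1$, with total $j$. There are at most $(j+1)^{|\Sigma|}$ ways to do so. Write $\pi^\circ$ for $\pi$ conditioned on $\Sigma_0$. Then (2) is at most
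$$\Pr\big(\mathrm{Bin}(n,F(\pi)(\Sigma_1))=j\big)\cdot\Pr\big(\mathrm{Multinomial}(n-j,F(\pi)^\circ)=(n-j)\pi^\circ\big).$$
The binomial has mean $\theta'j$ with $\theta'$ close to $\theta$. By Chernoff's bound the first factor is at most $(\theta'e^{1-\theta'})^j$, which decays exponentially in $j$.

The second factor is $O(n^{-(|\Sigma_0|-1)/2})\exp(-n\|\pi^\circ-F(\pi)^\circ\|_1^2/4)$. The derivative of $\pi^\circ\mapsto\pi^\circ-F(\pi)^\circ$ is uniformly close to a fixed invertible matrix. The images of distinct types are thus $\Omega(1/n)$ apart, so the second factors sum to $O(1)$. Summing over $j\ge L$ completes the proof. ∎

In every application of Point 3, a single slot with a label from $\Sigma_1$ produces an output in $\Sigma_1$ precisely when it is pivotal (in one case, positive and pivotal). Two such slots occur with probability $O(\pi(\Sigma_1)^2)$. Differentiating $\psi$ slot by slot shows that $A$ and $B$ are the expected numbers of positive and of negative pivotal slots under independent bits of mean $\alpha$. Hence $\theta$ will be $A+B$, or $A$ in the exceptional case.

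### A.2 Tuples of models

Let $F_k$ be the map for the rule that applies skeletons coordinatewise to $\{0,1\}^k$. The consistent labellings are then the $k$-tuples of total cl-models. The $D$-th iterate of $F_k$ sends $\mathrm{Ber}(\alpha)^{\otimes k}$ to $\mathbb E\,\mathrm{Ber}(p_D)^{\otimes k}$. Therefore
$$\pi_k=\mathbb E\,\mathrm{Ber}(p)^{\otimes k}$$
is a fixed-point of $F_k$. For a random link with sign $\varepsilon$ and weight $w$, put $\lambda_j=d\,\mathbb E(\varepsilon w)^j$. Since $\mathbb Ep=\alpha$,
$$d\,\mathbb E[w;\varepsilon=1]=A,\qquad d\,\mathbb E[w;\varepsilon=-1]=B,\qquad\lambda_1=A-B<1.\tag{3}$$

**Lemma A.2.** Consider the fixed-points of $F_k$ whose coordinates all have mean $\alpha$.

1. If $\rho\le1$, the only one for $k=2$ is the diagonal distribution. If $\rho>1$ there is exactly one more, namely $\pi_2$, and $\beta<\alpha$.
2. Let $\rho>1$. Then $|\lambda_j|\le\lambda_2<1$ for $j\ge2$, and $\pi_k$ is the only fixed-point whose pair marginals all equal $\pi_2$.
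3. If $\rho>1$ or $k=1$, then $\pi_k$ is simple, and $|\det(\mathrm{Id}-F_k'(\pi_k))|^{-1}$ equals
$$M_k=\prod_{j=1}^k(1-\lambda_j)^{-\binom kj}.$$

**Proof.** We use coordinates $m_S$ for non-empty $S\subseteq[k]$, where $m_S$ is the probability that all bits indexed by $S$ are $1$. The value $m_S(F_k(\pi))$ depends only on the $m_T(\pi)$ with $T\subseteq S$, so the Jacobian is triangular. Varying $m_S$ alone moves the marginal on $S$ in the direction $(\delta_1-\delta_0)^{\otimes S}$. The diagonal entry is therefore
$$\frac{\partial\,m_S(F_k(\pi))}{\partial m_S}=\mathbb E\sum_s\prod_{i\in S}\Delta_sf(z^i).\tag{4}$$
Here $z^i$ is the $i$-th assignment to the slots, and $\Delta_sf$ is the change in $f$ when slot $s$ goes from $0$ to $1$. This change is either $0$ or the sign of $s$. Hence, for $|S|\ge2$, the absolute value of (4) is at most its value for any two-element subset of $S$. At $\pi_k$, expression (4) equals $\lambda_{|S|}$.

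For Point 1, put $m=m_{\{1,2\}}$. The number of rules whose body is true in at least one coordinate is Poisson with mean $2R(\alpha,1-\alpha)-R(m,1-2\alpha+m)$. Thus $F_2$ sends $m$ to
$$h(m)=2\alpha-1+(1-\alpha)^2e^{R(m,\,1-2\alpha+m)} .$$
On $[\max(0,2\alpha-1),\alpha]$ this function is increasing and strictly convex. It satisfies $h(\alpha)=\alpha$, $h'(\alpha)=A+B$ and $h(\alpha^2)=\mathbb Ep_1^2\ge\alpha^2$.

If $A+B\le1$, there is no fixed-point below $\alpha$. Otherwise there is exactly one, and $h'<1$ there. It is the limit of the iterates $h^D(\alpha^2)=\mathbb Ep_D^2$, so it equals $\beta$. In particular $\lambda_2=h'(\beta)<1$.

For Point 2, suppose that two such fixed-points differ, and choose a minimal $S$ at which they do. Then $|S|\ge3$, and their marginals on $S$ differ only in $m_S$. On the segment joining these marginals, (4) is bounded in absolute value by $\lambda_2<1$. The endpoints cannot both be fixed.

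For Point 3, if $\rho>1$ then $\mathbb Ep^2<\mathbb Ep$, so $\Pr(0<p<1)>0$ and $\pi_k$ has full support. For $k=1$ full support is immediate. The determinant is read off the triangular Jacobian. ∎

Fix $\delta>0$ so small that $\alpha$ is the only solution of $\psi(y,y)=y$ within distance $\delta$ of $\alpha$. If $\rho>1$, require also $2\delta<\alpha-\beta$.

A *candidate* is a set $I=\Psi(I,I)$ with $\big||I|/n-\alpha\big|\le\delta$. If $\rho>1$, two candidates $I,J$ are *far* when $\big||I\cap J|/n-\beta\big|\le\delta$. If $\rho\le1$, no two candidates are far. Let $S_k$ count the ordered $k$-tuples of pairwise far candidates. Below, $k\ge1$ is arbitrary if $\rho>1$, and $k=1$ otherwise.

**Lemma A.3.**

1. $\mathbb ES_k\to M_k$. Tuples with type outside any fixed neighbourhood of $\pi_k$ contribute $o(1)$.
2. The expected number of candidates with $|I\setminus G(I)|\ge L$ is $O(e^{-\kappa L})$.
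3. Let $\rho\ne1$. The expected number of pairs of candidates that are not far, but differ on at least $L$ atoms, is $O(e^{-\kappa L})$. Moreover, for each $k$, the variables $S_k$ are uniformly integrable in $n$.

**Proof.** Point 1 follows from Lemmas A.1 and A.2.

For Point 2, note that $G(I)\subseteq I$. Label each atom by its membership in $G(I)$ and in $I$. This labelling is consistent for the rule whose first output bit reads first bits in positive slots and second bits in negative slots, and whose second output bit reads second bits throughout. A relevant fixed-point has second marginal $\alpha$ and first marginal $x=\psi(x,\alpha)\le\alpha$. Since $g(\alpha)=\alpha$, we get $x=\alpha$. Apply Lemma A.1(3) with $\Sigma_1=\{01\}$ and $\theta=A$.

For Point 3, consider far tuples $(I_1,\dots,I_k)$ together with a candidate $J$ that is not far from $I_1$. By Lemma A.2, the only relevant fixed-point of $F_{k+1}$ is $\pi_k$ with its first coordinate repeated. Let $\Sigma_1$ consist of the labels on which $I_1$ and $J$ disagree. By Lemma A.1(3) with $\theta=A+B$, the expected number of such configurations with $|I_1\triangle J|\ge L$ is $O(e^{-\kappa L})$. For $k=1$ this is the first claim. If $\rho<1$, the case $L=0$ bounds $\mathbb ES_1^2$, and we are done.

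Let $\rho>1$. Call a candidate *crowded* if more than $b$ candidates, itself included, are not far from it. By the case $L=0$, the expected number of far $k$-tuples with a crowded member is $O(1/b)$. If $U$ candidates are not crowded, then $S_{2k}\ge\max(0,U-2kb)^{2k}$. Thus $U^k$ is bounded in $L^2$ for each fixed $b$, and $U^k$ bounds the number of remaining $k$-tuples. Uniform integrability follows. ∎

### A.3 Short cycles

Let $\mu$ be the intensity measure of the environment. For each of its cycles $C$ we define a finite measure $\nu_C$ on labellings by bits.

First label the trees at random. For each $D$, the nodes at depth $D$ receive independent bits with their biases, and the nodes above them are evaluated. These prescriptions agree for different $D$, because the bias of a node is the probability that its skeleton yields $1$ on independent bits with the biases of its children. Then give mass one to each consistent way of labelling the links.

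Call the cycle *live* if its $l$ distinguished slots are all pivotal, which happens with probability $w_C$. If it is not live, the links have exactly one consistent labelling. If it is live, they have two when $\varepsilon_C=1$ and none otherwise. So $\nu_C$ has total mass $1+\varepsilon_Cw_C$.

Let $Q_k$ be the law of the Poisson process of $k$-fold labelled cycles with intensity $\mu(dC)\,\nu_C^{\otimes k}$. In particular, $Q_0$ is the law of the environment.

The *view of depth $D$* retains the cycles of length at most $D$, the outer links within distance $D$ of them, and the attached trees down to depth $D$. The tree nodes at depth $D$ are *leaves*, and their skeletons are erased.

The *dependency graph* of a program has, for each slot, an arc from the head to the body atom. Exploring it in the same way around its directed cycles defines the view of the program, provided that no atom is met twice.

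**Lemma A.4.** Let $\sigma_n$ be labellings whose types tend to $\pi_k$, and condition $\mathcal P_n$ on $\sigma_n$ being consistent.

1. For fixed $r$, w.h.p. no connected subgraph with at most $r$ vertices has more arcs than vertices.
2. For fixed $D$, the labelled view converges in total variation to the labelled view under $Q_k$.

Both statements also hold without labels or conditioning, with $Q_0$ in place of $Q_k$.

**Proof.** Let $\tau_n$ be the type of $\sigma_n$. After conditioning, different atoms still have independent rules. The rules of $v$ are conditioned on an event of probability $F_k(\tau_n)(\sigma_n(v))$. These probabilities converge to the entries of $\pi_k$, which are positive. Hence a fixed directed multigraph with $i$ vertices and $j$ arcs has $O(n^{i-j})$ copies in expectation.

This proves Point 1. It also shows that the expected number of atoms within a fixed distance of a short cycle is bounded. So the view is defined w.h.p., and its size is bounded in probability.

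Fix a consistently labelled view $H$ of a single cycle. It has equally many vertices and arcs. Let $T$ be the set of its links at distance less than $D$ from the cycle. For these links, all incoming arcs are prescribed. We count the occurrences of $H$.

- A vertex with label $\sigma$ can be placed in $(1+o(1))\,n\pi_k(\sigma)$ ways.
- A non-leaf with label $\sigma$ and a skeleton $f$ with $j$ slots has the prescribed rules with probability $(1+o(1))\Pr(f)\,n^{-j}/\pi_k(\sigma)$.
- Each remaining atom points into $T$ with probability $O(1/n)$. Since $\tau_n(\sigma)/F_k(\tau_n)(\sigma)\to1$ for every label $\sigma$, these probabilities sum to $d|T|+o(1)$.

The powers of $n$ cancel, and the expected number of occurrences tends to
$$\frac{e^{-d|T|}}{|\mathrm{Aut}\,H|}\prod_{v\text{ not a leaf}}\Pr(f_v)\prod_{v\text{ a leaf}}\pi_k(\sigma_v).$$
This is the intensity of $H$ under $Q_k$, because the biases of the leaves are independent copies of $p$.

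The same count applies to disjoint unions of views, and overlapping occurrences contribute $O(1/n)$. So all joint factorial moments converge to those of independent Poisson variables. Together with the bound on the size of the view, this proves Point 2. ∎

### A.4 Clusters

Given a candidate $I$, evaluate all slots according to $I$. A directed cycle of the dependency graph is *live* if all its slots are pivotal. Its *shadow* is the set of atoms that reach it along pivotal slots. Define:

- $u_L(I)$, the number of live positive cycles of length at most $L$ whose atoms lie in $I$;
- $\chi_L(I)$, the number of live mixed cycles whose shadow has at most $L$ atoms.

Both are functions of the labelled view of depth $L$. They are therefore also defined for labelled environments.

Let $\mathcal G_L$ be the event that the following conditions hold.

(a) Every total stable model is a candidate, and every candidate has $\big||I|/n-\alpha\big|\le\delta/2$.

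(b) Every candidate has $|I\setminus G(I)|\le L$.

(c) No connected subgraph with at most $2L+1$ vertices has more arcs than vertices.

(d) If $\rho\ne1$, any two candidates are far or differ on at most $L$ atoms.

By (∗) and Lemmas A.3 and A.4,
$$\lim_{L\to\infty}\liminf_{n\to\infty}\Pr(\mathcal G_L)=1.\tag{5}$$

**Lemma A.5.** Let $I$ be a candidate. If $I$ is stable, then $u_L(I)=0$. The converse holds if $|I\setminus G(I)|\le L$ and (c) holds.

On $\mathcal G_L$, for large $n$, the cluster of a stable $I$ has at least $2^{\chi_L(I)}$ members. It has exactly that many if $\rho\ne1$.

**Proof.** Suppose that $S$ has at most $L$ atoms and that each of them has an arc into $S$. Then (c) implies:

> (†) Every atom of $S$ has exactly one arc into $S$, and every other atom has at most one. Each component of $S$ contains exactly one directed cycle.

*Stability.* Let $C\subseteq I$ be a live positive cycle. For each atom of $C$, every rule with a true body uses the next atom of $C$. Thus $\Psi(I\setminus C,I)\subseteq I\setminus C$, and $I$ is not stable.

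Conversely, let $S=I\setminus G(I)$ be non-empty. Each atom of $S$ has a rule with a true body, and every such rule has a positive slot in $S$. By (†) this slot is unique, hence pivotal. Following these slots yields a cycle counted by $u_L(I)$.

*Lower bound.* Let $S$ be a shadow with at most $L$ atoms. By (†), the slot into $S$ is pivotal for atoms in $S$ and is not pivotal for atoms outside $S$. So $I\triangle S$ is a cl-model, and by (a) it is a candidate. The cycle remains live and keeps its shadow.

By (c), any other cycle of length at most $L$, and any other shadow of size at most $L$, is at distance greater than two from $S$. The flip therefore does not affect them. If the cycle of $S$ is mixed, $u_L$ is unchanged. Flipping such shadows one at a time produces $2^{\chi_L(I)}$ stable models in the cluster of $I$.

*Upper bound.* Let $\rho\ne1$. Far candidates differ on $\Omega(n)$ atoms. By (d), any $J$ in the cluster of $I$ therefore has $|I\triangle J|\le L$. The set $S=I\triangle J$ satisfies (†). The slot into $S$ is pivotal for each atom of $S$, whose value changes. It is not pivotal for any other atom, whose value does not change. So the components of $S$ are shadows of live cycles. None of these cycles is positive, since it would then be live and true in $I$ or in $J$. Thus $J$ is one of the models constructed above. ∎

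### A.5 Conclusion of the proof

Under $Q_1$, let $u$ and $\chi$ be the increasing limits of $u_L$ and $\chi_L$. They count disjoint kinds of cycles, so they are independent Poisson variables. By (3), $u$ has mean $\sum_lA^l/l$. Hence $Q_1(u=0)=1-A$.

The pivotal outer links form branching processes with Poisson offspring of mean $A+B$. Let $q$ be their extinction probability, and put $\rho_*=qB/(1-qA)$. Then $\chi$ has mean
$$\sum_{l\ge1}\frac{2q^l}l\Big(\frac{(A+B)^l+(A-B)^l}2-A^l\Big)=-\log(1-\rho_*^2).\tag{6}$$
If $\rho\le1$, then $q=1$ and $\rho_*=\rho$. If $\rho>1$, then $q(A+B)<1$ and so $\rho_*<1$. Thus $\chi$ is almost surely finite for $\rho\ne1$, and almost surely infinite for $\rho=1$.

**The mean.** By Lemmas A.3(1) and A.4, the expected number of candidates with $u_L=0$ tends to $M_1Q_1(u_L=0)$. By (∗) and Lemmas A.3(2), A.4(1) and A.5, this number differs from $\mathbb EZ_n$ by $O(e^{-\kappa L})+o(1)$. Hence
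$$\mathbb EZ_n\to M_1(1-A)=\frac{1-A}{1-A+B}=\frac1{1+\rho}.$$

**The case $\rho=1$.** On $\mathcal G_L$ we have $Z_n\ge2^{\chi_L(I)}$ for each stable $I$. So the indicator of $Z_n>0$ is at most the sum of $2^{-\chi_L(I)}$ over all candidates. The expectation of this sum tends to $M_1\mathbb E_{Q_1}2^{-\chi_L}$, which tends to $0$ as $L\to\infty$. Together with (5), this proves Point 2.

For the remaining cases, fix a function $t\colon\mathbb N\to[0,1]$. Let $\Pi_n$ be the product of $t(|K|)$ over all clusters $K$. Put
$$\Theta_L(I)=\mathbf 1[u_L(I)=0]\;2^{-\chi_L(I)}\big(1-t(2^{\chi_L(I)})\big).$$
Let $T_k$ be the sum of $\prod_i\Theta_L(I_i)$ over the ordered far $k$-tuples, so that $0\le T_k\le S_k$. Put $T_0=1$. By Lemma A.5, on $\mathcal G_L$ the number $T_k/k!$ is the $k$-th elementary symmetric function of the numbers $1-t(|K|)$.

**The case $\rho<1$.** On $\mathcal G_L$ there is at most one cluster, and $\Pi_n=1-T_1$. Let $n\to\infty$ and then $L\to\infty$. By (5) and uniform integrability, the complement of $\mathcal G_L$ is negligible. Hence
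$$\mathbb E\Pi_n\to1-\frac1{1+\rho}\,\mathbb E_{Q_1}\big[2^{-\chi}(1-t(2^\chi))\big].$$
By (6), $\chi$ has mean $2\gamma$, where $\gamma=-\frac12\log(1-\rho^2)$. Therefore
$$\Pr(Z_n=2^j)\to\frac{e^{-\gamma}}{1+\rho}\cdot e^{-\gamma}\frac{\gamma^j}{j!},\qquad\Pr(Z_n>0)\to\frac{e^{-\gamma}}{1+\rho}=\sqrt{\frac{1-\rho}{1+\rho}} .$$
This proves Point 1.

**The case $\rho>1$.** Define on the environment
$$V_\ell=\exp\Big(-\sum_{l\le\ell}\frac{\lambda_1^l}l\Big)\prod_{|C|\le\ell}(1+\varepsilon_Cw_C).$$
The $\mu$-integral of $(\varepsilon_Cw_C)^j$ over cycles of length $l$ is $\lambda_j^l/l$. By the exponential formula for Poisson processes, $V_\ell$ is a martingale, and
$$\mathbb EV_\ell^k=\exp\Big(\sum_{l\le\ell}\sum_{j=2}^k\binom kj\frac{\lambda_j^l}l\Big)\longrightarrow\frac{M_k}{M_1^k}.\tag{7}$$
So $V_\ell$ converges to some $V$, almost surely and in every $L^k$.

Under $Q_k$, the unlabelled environment is Poisson with intensity $(1+\varepsilon_Cw_C)^k\mu(dC)$. On cycles of length at most $\ell$, its density with respect to $Q_0$ is $V_\ell^k/\mathbb EV_\ell^k$. By (7), its full density is $(M_1V)^k/M_k$.

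Given the environment, the $k$ labellings are independent, and each follows the product of the normalized measures $\nu_C$. Write $\langle\!\langle\cdot\rangle\!\rangle$ for expectation over one such labelling. Put $W_L=M_1V\langle\!\langle\Theta_L\rangle\!\rangle$, with $W_L=0$ when $V=0$.

Call an event *local* if it is determined by an unlabelled view of finite depth. For every local event $E$, Lemmas A.3(1) and A.4 give
$$\mathbb E[T_k;E]\to M_k\,\mathbb E_{Q_k}\Big[\prod_{i\le k}\Theta_L(I_i);E\Big]=\mathbb E[W_L^k;E].\tag{8}$$

We next identify the limit of $W_L$. Given the environment, a positive cycle is live and true with probability $w_C/(1+w_C)$. The weights of the positive cycles have a finite sum almost surely, since $A<1$. Therefore
$$M_1V\,\langle\!\langle\mathbf 1[u=0]\rangle\!\rangle=M_1V\prod_{C\text{ positive}}(1+w_C)^{-1}=\Lambda .$$
This also proves that $\Lambda$ exists. A mixed cycle with $\varepsilon_C=1$ is live and has a finite shadow with probability $2w_Cq_C/(1+w_C)$. So $\chi$ has the conditional law described in Section 3.3, and it is finite almost surely on $\{V>0\}$. Hence
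$$W_L\to W=\sum_j\big(1-t(2^j)\big)\Lambda_j,\qquad0\le W_L\le M_1V .$$

Let $b_m(x)=\sum_{k\le m}(-x)^k/k!$. By Bonferroni's inequalities, on $\mathcal G_L$ the sum $\sum_{k\le m}(-1)^kT_k/k!$ bounds $\Pi_n$ from above for even $m$, and from below for odd $m$. Apply (8) and let $L\to\infty$. By (5) and Lemma A.3(3), the complement of $\mathcal G_L$ is again negligible. For even $m$ and local $E$ we obtain
$$\mathbb E[b_{m+1}(W);E]\le\liminf_n\mathbb E[\Pi_n;E]\le\limsup_n\mathbb E[\Pi_n;E]\le\mathbb E[b_m(W);E].\tag{9}$$

Given $\eta>0$, make three choices in order.

1. Choose $x_0$ with $\Pr(W>x_0)<\eta$.
2. Choose an even $m$ such that $b_m$ and $b_{m+1}$ are within $\eta$ of $e^{-x}$ on $[0,x_0]$.
3. Choose a local $E$ such that the integral of $1+|b_m(W)|+|b_{m+1}(W)|$ over $E\triangle\{W\le x_0\}$ is less than $\eta$. This is possible because the local events form an algebra with respect to whose generated $\sigma$-field $W$ is measurable, and $W$ has all moments.

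By Lemma A.4, the probability that $\mathcal P_n$ falls outside $E$ tends to a number less than $2\eta$. So (9) places every limit point of $\mathbb E\Pi_n$ within $O(\eta)$ of $\mathbb Ee^{-W}$. Hence
$$\mathbb E\Pi_n\to\mathbb E\exp\Big(-\sum_j\big(1-t(2^j)\big)\Lambda_j\Big).$$

The right-hand side is the joint generating function of the $N_j$. Taking $t(i)=s^i$ gives the convergence of $Z_n$ to $\sum_j2^jN_j$, which is finite because its mean is $\mathbb E\Lambda=1/(1+\rho)$. Taking $t=0$ gives the limit of $\Pr(Z_n>0)$. That limit is positive because, by (6),
$$\mathbb E\sum_j\Lambda_j=\frac{\mathbb E_{Q_1}2^{-\chi}}{1+\rho}=\frac{\sqrt{1-\rho_*^2}}{1+\rho}>0 .$$
The statement about distances follows from (d), (5) and Lemma A.3(1) with $k=2$. This proves Point 3, and with it Theorem 3.7. ∎

**Proof of Corollary 3.8.** Here $WF(\psi)=\langle\alpha,\alpha\rangle$, and the Jacobian at this point has spectral radius $A+B<1$. So this cl-model is isolated, and by Theorem 3.4 it is the limiting density of $WF(\mathcal P_n)=\langle X,Y\rangle$.

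The well-founded model is a consistent labelling for three-valued evaluation. Apply Lemma A.1(3), with the label *unknown* as the only member of $\Sigma_1$ and with $\theta=A+B$. It shows that the size of $S=Y\setminus X$ is bounded in probability. Every total stable model lies between $X$ and $Y$. So w.h.p. they can all be found by testing at most $n$ sets.

Assume now that $\mathcal G_L$ holds and $|S|\le L$. If $S$ is empty, then $Z_n=1$. Otherwise $S$ satisfies (†). Suppose that a total stable model $I$ exists. An atom with one unknown slot is unknown iff that slot is pivotal, so the components of $S$ are shadows of live cycles for $I$. If such a cycle $C$ were positive, then $\Psi(Y\setminus C,X)\subseteq Y\setminus C$, contradicting $G(X)=Y$. Hence $\chi_L(I)\ge1$ and $Z_n\ge2$.

Thus $WF(\mathcal P_n)$ is total iff $Z_n=1$. By Theorem 3.7, this has limiting probability $e^{-2\gamma}/(1+\rho)=1-\rho$. ∎

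## References

[1] D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Annals of Applied Probability* 15, 2005.

[2] R. W. R. Darling and J. R. Norris. Structure of large random hypergraphs. *Annals of Applied Probability* 15, 2005.

[3] M. Denecker, V. Marek and M. Truszczyński. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*, Kluwer, 2000.

[4] B. Derrida and Y. Pomeau. Random networks of automata: a simple annealed approximation. *Europhysics Letters* 1, 1986.

[5] Y. Dimopoulos and A. Torres. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170, 1996.

[6] M. Fitting. A Kripke-Kleene semantics for logic programs. *Journal of Logic Programming* 2, 1985.

[7] M. Fitting. The family of stable models. *Journal of Logic Programming* 17, 1993.

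[8] M. Gelfond and V. Lifschitz. The stable model semantics for logic programming. In *Proc. ICLP*, 1988.

[9] A. E. Holroyd and J. B. Martin. Galton-Watson games. *Random Structures & Algorithms* 59, 2021.

[10] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing* 4, 1995.

[11] Y. Loyer and U. Straccia. Epistemic foundation of stable model semantics. *Theory and Practice of Logic Programming* 6, 2006. arXiv:cs/0403002.

[12] S. Marcus, A. M. Turner, G. Bunin and B. Derrida. Fixed points of Boolean networks with sparse connections. Preprint (cited from memory).

[13] C. Moore, G. Istrate, D. Demopoulos and M. Y. Vardi. A continuous-discontinuous second-order transition in the satisfiability of random Horn-SAT formulas. *Random Structures & Algorithms* 31, 2007.

[14] G. Namasivayam and M. Truszczyński. Simple random logic programs. In *Proc. LPNMR*, 2009.

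[15] R. W. Robinson and N. C. Wormald. Almost all regular graphs are Hamiltonian. *Random Structures & Algorithms* 5, 1994.

[16] B. Samuelsson and C. Troein. Random maps and attractors in random Boolean networks. *Physical Review E* 72, 2005.

[17] G. Scalia-Tomba. Asymptotic final-size distribution for some chain-binomial processes. *Advances in Applied Probability* 17, 1985.

[18] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5, 1955.

[19] A. Van Gelder. The alternating fixpoint of logic programs with negation. In *Proc. PODS*, 1989.

[20] A. Van Gelder, K. A. Ross and J. S. Schlipf. The well-founded semantics for general logic programs. *Journal of the ACM* 38, 1991.

[21] K. Wang, L. Wen and K. Mu. Random logic programs: linear model. *Theory and Practice of Logic Programming* 15, 2015. arXiv:1406.6102.

[22] Y. Zhao and F. Lin. Answer set programming phase transition: a study on randomly generated programs. In *Proc. ICLP*, 2003.
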